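# Perfect Matching Detection Is Complete: From Oracle Lower Bounds to Polynomial-Time Lower Bounds in Combinatorial Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds in the oracle (statistical query) model predict computational phase transitions for detecting a combinatorial structure in Gaussian data, but they do not constrain general algorithms. We prove that these predictions hold for all polynomial-time tests, for two broad families of structures, under the partite bipartite planted clique conjecture. The first family consists of priors in which each coordinate is determined by interval conditions on a bounded number of independent random variables, with no symmetry required. The second consists of all priors on graphs or hypergraphs that are invariant under relabeling. For each such prior, in both the shifted mean and the spiked covariance model, we determine the optimal risk of polynomial-time tests up to a factor $d^{\epsilon}$ in signal strength, and we attain it with half-space queries. Consequently, every oracle lower bound for these priors is also a polynomial-time lower bound. The perfect matching problem of Wang, Gu and Liu is complete: its predicted phase transition is equivalent to all of these lower bounds together. In its hard regime, their generalized permanent cannot be approximated on average even within an exponential factor.

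## 1 Introduction

When does a lower bound against queries to the data hold against every efficient algorithm? We study this question for combinatorial detection. One observes $n$ independent vectors in $\mathbb R^d$ and must decide whether they are pure noise or carry a signal on an unknown set $S\subseteq[d]$ drawn from a prior $\pi$.

Wang, Gu and Liu (2015) bounded the risk of oracle algorithms for this problem through the overlap of two random structures. They obtained phase transitions for sparse sets, perfect matchings and sparse principal components. Their work leaves three questions about unrestricted algorithms.

- They point out that no systematic method connects a detection problem to an average-case hardness assumption. Is there one that applies to whole families of structures?
- They remark that a planted clique reduction to their structured problems is unclear and may not exist. Is the transition for perfect matchings a true computational barrier?
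- The likelihood ratio for perfect matchings generalizes the permanent, and they argue that oracle algorithms cannot approximate it. Can any efficient algorithm do so?

We answer all three under one hypothesis. Our results cover *local* priors and *symmetric* priors, both defined in §2. Let $\gamma$ be the effective signal strength, which depends only on the statistical model. For each prior and each $\epsilon>0$ we construct a polynomial-size set $\mathcal W$ of unit vectors and put

$$\Gamma_{\mathcal W}(S)=\max_{w\in\mathcal W}\langle w,\mathbf 1_S\rangle^2 .$$

We prove that every efficient test $\phi$ satisfies

$$R(\phi)\ge\pi\{\gamma\,\Gamma_{\mathcal W}(S)\le d^{-\epsilon}\}-o(1), \tag{1.1}$$

while a scan of half-space queries in the directions $\mathcal W$ satisfies

$$R(\phi_{\rm scan})\le\pi\{\gamma\,\Gamma_{\mathcal W}(S)< d^{\epsilon}\}+o(1). \tag{1.2}$$

The scan is both an efficient test and an oracle algorithm. Hence an oracle lower bound forces the probability in (1.2) to be large, and (1.1) then applies to all efficient tests at a slightly weaker signal.

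The difficulty is that a reduction must produce a signal that satisfies exact constraints, without knowing the signal. We proceed in three steps. First, empirical moments of a biclique instance give Gaussian observations of all short conjunctions in a hidden string. Second, we hash the random variables that generate $S$ into this string. Random shifts preserve the prior exactly, and the signal lost through collisions is governed by an overlap quantity. Third, we show that whenever this loss is large, a half-space query detects the signal.

The results have three limitations. The hypothesis concerns partite bicliques in rectangular matrices, and we do not derive it from the ordinary planted clique conjecture. Theorem 5.2 shows, however, that it is necessary for our conclusions. Thresholds are determined up to a factor $d^\epsilon$. We make no claim about priors that are neither local nor symmetric.

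### 1.1 Related Works

Addario-Berry et al. (2010) introduced the combinatorial testing framework. Reductions from planted clique cover sparse principal components, submatrices and related models (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018; Brennan and Bresler, 2019). The closest work is that of Brennan and Bresler (2020). They conjecture that planted clique stays hard under general priors with small overlaps, and they assume several special cases separately. We use one of these cases and derive from it a Gaussian form of the general prediction for all local and symmetric priors.

For arbitrary planted subgraphs and graph classes, computational thresholds have been studied through low-degree polynomials (Yu et al., 2024; Elimelech and Huleihel, 2025; Choi et al., 2026). Brennan et al. (2021) relate that model to the statistical query model of Feldman et al. (2017). These results concern restricted algorithms. Holmgren and Wein (2021) show that low-degree predictions can fail for priors built from codes.

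Several of our tools have precedents. Linear maps followed by added noise, and random rotations, are standard in the reductions above. Passing to an approximately Gaussian empirical covariance appears in Brennan and Bresler (2019), and Mikulincer (2022) proves central limit theorems for higher moment tensors. Lemma 7.1 is a bound of the type due to Kim and Vu (2000), proved by the moment argument of Janson et al. (2004). The deletion procedure in §7.5 resembles kernel extraction in sunflower arguments (Alweiss et al., 2021).

## 2 Background

All limits are as $d\to\infty$. A quantity is *polynomial* if it is at most $d^{O(1)}$, and $n$ is always polynomial. The null distribution is $\mathbb P_0=N(0,I_d)$. We write $\|A\|$ for the operator norm and $\Phi$ for the standard normal distribution function.

**Shifted Mean Detection:** The alternative and the effective signal strength are

$$\mathbb P_S=(1-\alpha)N(0,I_d)+\alpha N(\beta\mathbf 1_S,I_d),\qquad \gamma=\beta^2\max\{1,n\alpha^2\}.$$

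We assume $\beta>0$ and $\alpha n/\log d\to\infty$.

**Principal Component Detection:** Here

$$\mathbb P_S=N(0,I_d+\kappa\mathbf 1_S\mathbf 1_S^\top),\qquad\gamma=\kappa\sqrt n .$$

We assume $\kappa>0$ and $n/\log d\to\infty$.

**Risk Measure:** A test based on $n$ observations has risk

$$R(\phi)=\mathbb P_0(\phi=1)+\mathbb E_{S\sim\pi}\mathbb P_S(\phi=0).$$

**Local Priors:** Fix a constant $r$. A *box of width $r$* in $[0,1)^M$ restricts between one and $r$ variables to half-open intervals and leaves the others free. A prior is *$r$-local* if

$$S=\{j:y\in B_j\},\qquad y\text{ uniform on }[0,1)^M,$$

where $M$ is polynomial and each $B_j$ is a disjoint union of $d^{o(1)}$ boxes of width $r$. Its *pinned overlap* is

$$\Gamma(\pi)=\sup_{|J|\le r,\;y_J}\ \sum_j\mathbb P(j\in S\mid y_J)^2 .$$

The sum is the expected overlap $|S\cap S'|$ of two draws that share the values $y_J$ and are otherwise independent. Examples include one choice from each of several groups, a rectangle with independent corners, and the subhypergraph of an arbitrary bounded-rank host induced by independently selected vertices.

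**Symmetric Priors:** Let $V_1,\dots,V_\nu$ be disjoint vertex sets, and let $r_1,\dots,r_\nu$ be positive integers with constant sum $r$. Identify the $d$ coordinates with the *edges*, that is, the sets containing exactly $r_\ell$ vertices of each $V_\ell$. A prior is *symmetric* if it is invariant under permutations of each $V_\ell$.

For a subset $I$ of an edge, possibly empty, let $\deg(I)$ count all edges containing $I$, and let $\deg_S(I)$ count those in $S$. Define

$$\Gamma(S)=\max_I\frac{\deg_S(I)^2}{\deg(I)} . \tag{2.1}$$

This equals $\Gamma_{\mathcal W}(S)$ when $\mathcal W$ consists of the normalized indicators of the sets $\{j:j\supseteq I\}$. There are at most $2^rd$ such vectors.

## 3 Computational Models

We need the oracle model of Wang, Gu and Liu only for a fixed finite set $\mathcal Q$ of indicator queries. Put $\eta=\log(|\mathcal Q|/\xi)$. An oracle is *valid* if, with probability at least $1-2\xi$, it answers every query of mean $p$ to within

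$$\mathrm{tol}(p)=\max\{2\eta/(3n),\ \sqrt{2p(1-p)\eta/n}\}.$$

We take $\xi=o(1)$ and $\log(1/\xi)=O(\log d)$.

An algorithm is *efficient* if it is a randomized circuit of polynomial size. It reads real inputs truncated to polynomially many bits. Two distributions are *indistinguishable* if the acceptance probabilities of every efficient algorithm under them differ by $o(1)$.

We describe reductions in exact arithmetic. Their arithmetic operations, matrix square roots and Gaussian draws can be performed with exponentially small error. Their exact outputs are close in total variation to mixtures of unit-variance Gaussians, so these errors change the truncated output with probability $o(1)$.

For integers $q\ge2$, $C\ge1$ and for $\delta\in(0,1/2)$, let

$$N=q^C,\qquad k=\lceil q^{1-\delta}\rceil,\qquad\mu=q^{-\delta},\qquad\rho=\mu/\sqrt N .$$

The problem $\mathsf B(q,C,\delta)$ concerns a sign matrix with $N$ rows and with columns indexed by $[k]\times\mathbb Z_q$. Under the null, its entries are independent and uniform. Under the alternative, a uniform function $f:[k]\to\mathbb Z_q$ is drawn, and each row is marked independently with probability $\rho$. Given these choices, the entries are independent. Those in marked rows and in columns $(a,f(a))$ have mean $\mu$, and all others have mean zero. We identify $f$ with its graph.

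**Hypothesis 3.1.** For every fixed $C$ and $\delta$, circuits of size $q^{O(1)}$ distinguish the two distributions of $\mathsf B(q,C,\delta)$ with advantage $o(1)$ as $q\to\infty$.

The *partite bipartite planted clique conjecture* ($k$-BPC) of Brennan and Bresler (2020) concerns an $N_0\times kq$ uniform sign matrix. One plants $+1$ entries on a uniform set of $K$ rows and on one uniform column from each of the $k$ groups. The conjecture asserts that the planting cannot be detected efficiently when $N_0$ and $kq$ are polynomially related, $K=o(\sqrt{N_0})$ and $k=o(\sqrt{kq})$. We use it in the form of indistinguishability by circuits.

**Proposition 3.2.** The $k$-BPC conjecture implies Hypothesis 3.1.

*Proof.* We subsample rows and add noise. See §7.1. ∎

## 4 Computational Lower Bound

In §4.1 we give a general criterion for hardness. We apply it to the two families of priors in §4.2 and match it with an oracle algorithm in §4.3.

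### 4.1 General Theory

A *literal* is a pair $(i,a)\in[M]\times\mathbb Z_q$. A *partial assignment* is a set of literals with distinct first entries. We identify $x\in\mathbb Z_q^M$ with $\{(i,x_i):i\in[M]\}$. For partial assignments $\sigma\subseteq\tau$, put $p(\tau\mid\sigma)=q^{|\sigma|-|\tau|}$.

**Definition 4.1** (Representation). A representation in base $q$ of width $\omega$ consists of a matrix $A$ with $D$ columns and a list $\tau_1,\dots,\tau_D$ of nonempty partial assignments of size at most $\omega$. We call these *terms* and allow repetitions. The representation generates the random vector $A\Psi(x)$, where $x$ is uniform and $\Psi_j(x)=\mathbb 1\{\tau_j\subseteq x\}$. Its *load* is

$$G=\max_\sigma\sum_{j:\,\tau_j\supseteq\sigma}p(\tau_j\mid\sigma)^2,$$

and its *cost* is $\|A\|^2G$.

A random vector has *cost at most $\Lambda$* if it can be coupled to equal $A\Psi(x)$ with probability $1-o(1)$, for a representation of bounded width, polynomial size and cost at most $\Lambda$. The representation may itself be random, provided it is independent of $x$.

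In the next three statements, $c>0$ is a constant and the base satisfies $d^c\le q\le d$.

**Theorem 4.2.** Assume Hypothesis 3.1. If $\Theta$ has cost at most $d^{-c}$ and $Z$ is an independent standard Gaussian vector, then $\Theta+Z$ and $Z$ are indistinguishable.

*Proof.* Moments of the biclique matrix give a noisy observation of $\mathbb 1\{T\subseteq f\}$ for each small set $T$ of columns. We hash each term to such a set. The load bounds the number of terms that share one observation. See §7.2. ∎

**Lemma 4.3.** Consider a vector with polynomially many coordinates, each the indicator of a disjoint union of at most $m$ boxes of width $r$, where $m$ is polynomial. If its pinned overlap is $\Gamma$, then it has cost $O(mq^r\Gamma)$.

*Proof.* We expand the variables in base $q$. See §7.3. ∎

**Corollary 4.4.** Assume Hypothesis 3.1. Let $\Theta\in\mathbb R^d$ be coupled with $S\sim\pi$ and have cost at most $\Lambda$, where $q\gamma\Lambda\le d^{-c}$. In either statistical model, every efficient test satisfies

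$$R(\phi)\ge\mathbb P(\Theta=\mathbf 1_S)-o(1).$$

*Proof.* The mean of the data matrix is a tensor product, and costs multiply. See §7.4. ∎

### 4.2 Local and Symmetric Structures

The following two theorems hold in both statistical models, for every fixed $\epsilon\in(0,1)$.

**Theorem 4.5** (Local priors). Assume Hypothesis 3.1 and let $\pi$ be $r$-local. From its boxes and from $\gamma$ one can compute, in polynomial time, a set $\mathcal W$ of nonnegative unit vectors such that (1.1) holds for every efficient test. Moreover, if $\gamma\,\Gamma(\pi)\le d^{-\epsilon}$, then every efficient test has risk at least $1-o(1)$.

*Proof.* We delete the terms responsible for a large load. Each deletion supplies a vector in $\mathcal W$, and the remaining terms fall under Corollary 4.4. See §7.5. ∎

If $\mathcal W$ is empty, we set $\Gamma_{\mathcal W}=0$.

**Theorem 4.6** (Symmetric priors). Assume Hypothesis 3.1 and let $\pi$ be symmetric. Every efficient test satisfies

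$$R(\phi)\ge\pi\{\gamma\,\Gamma(S)\le d^{-\epsilon}\}-o(1).$$

*Proof.* We split each vertex set into blocks of roughly square-root size and rotate each block cyclically. Every choice of rotations gives an exact copy of the structure, and the position of an edge depends on at most $r$ rotations. See §7.6. ∎

### 4.3 Upper Bounds

**Proposition 4.7.** Let $\mathcal W$ be a polynomial-size set of nonnegative unit vectors and fix $\epsilon>0$. In either model, a test using the $3|\mathcal W|$ queries

$$\mathbb 1\{\langle w,X\rangle\ge b\},\qquad w\in\mathcal W,\quad b\in\{0,1,\sqrt{2\log n}\},$$

satisfies (1.2) against every valid oracle. It also satisfies (1.2) when the queries are answered by sample averages.

*Proof.* See §7.7. ∎

**Corollary 4.8** (Transfer of oracle lower bounds). Assume Hypothesis 3.1 and let $\pi$ be local or symmetric. Suppose that at signal strength $\gamma$, every algorithm making polynomially many queries has risk at least $R_0-o(1)$ against some valid oracle. Fix $\epsilon\in(0,1)$, and decrease $\beta$ or $\kappa$ so that the signal strength becomes $\gamma d^{-\epsilon}$. Then every efficient test has risk at least $R_0-o(1)$.

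*Proof.* Apply Theorem 4.5 or 4.6 at the decreased signal with exponent $\epsilon/2$. The risk is at least $\pi\{\gamma\Gamma_{\mathcal W}(S)\le d^{\epsilon/2}\}-o(1)$. Proposition 4.7, applied with the same $\mathcal W$ at the original signal, shows that this probability is at least $R_0-o(1)$. ∎

## 5 Implication for Shifted Mean Detection

### 5.1 Computational Phase Transitions

Theorem 4.6 and Proposition 4.7 reduce the computational threshold of a symmetric class to a degree calculation.

**Corollary 5.1.** Assume Hypothesis 3.1. Let $\pi$ be symmetric, and suppose that $\Gamma(S)=d^{o(1)}\Gamma$ with probability $1-o(1)$. Fix $\epsilon>0$. An efficient test with vanishing risk exists if

$$\beta^2\max\{1,n\alpha^2\}\,\Gamma\ge d^{\epsilon}.$$

Every efficient test has risk at least $1-o(1)$ if this product is at most $d^{-\epsilon}$.

The following values follow directly from (2.1).

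| Structure | $\Gamma$, up to constants |
|---|---|
| $s$-subset of $[d]$ | $\max\{1,s^2/d\}$ |
| Perfect matching of $K_{s,s}$, with $d=s^2$ | $1$ |
| Any graph on $m$ vertices with $e\ge1$ edges and maximum degree $\Delta$ | $\max\{1,\Delta^2/m,e^2/m^2\}$ |
| Hamilton cycle, triangle factor or bounded-degree spanning tree | $1$ |
| Clique on $k$ of $m$ vertices | $\max\{1,k^4/m^2\}$ |
| Latin square of order $m$, with $d=m^3$ | $m$ |

The first two rows give exactly the computational boundaries in Figures 3 and 4 of Wang, Gu and Liu.

For an example without symmetry, let the coordinates be the $d$ edges of an arbitrary network with maximum degree $\Delta$. Activate each vertex independently with probability $p$, and let $S$ be the induced edge set. This prior is 2-local, with $\Gamma(\pi)\le1+2\Delta p^2+dp^4$. By Theorem 4.5, detection is hard whenever $\gamma(1+\Delta p^2+dp^4)\le d^{-\epsilon}$.

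### 5.2 Perfect Matching Detection

Let $\pi$ be uniform on the perfect matchings of $K_{s,s}$, with $d=s^2$.

**Theorem 5.2** (Completeness). The following statements are equivalent.

1. Hypothesis 3.1 holds.
2. For every $\epsilon>0$ and all parameters with $\beta^2\max\{1,n\alpha^2\}\le d^{-\epsilon}$, every efficient test for perfect matching detection has risk at least $1-o(1)$.
3. The conclusions of Theorems 4.5 and 4.6 hold for all local and symmetric priors in both models.

*Proof.* See §7.8. ∎

Thus an efficient test that beats the scan by a polynomial factor, for any one of these priors, yields such a test for perfect matchings at some polynomial sample size.

The likelihood ratio for this problem is the normalized generalized permanent

$$L(\mathbf X)=\frac1{s!}\sum_{S}\prod_{i=1}^n\Big[1-\alpha+\alpha\exp\big(\beta\langle\mathbf 1_S,X_i\rangle-s\beta^2/2\big)\Big].$$

For $\alpha=1$ it is an ordinary nonnegative permanent, which can be approximated efficiently (Jerrum et al., 2004).

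**Corollary 5.3.** Assume Hypothesis 3.1. Suppose that

$$\beta^2\max\{1,n\alpha^2\}\le d^{-\epsilon},\qquad\beta^2\min\{s,\alpha n\}\ge d^{\epsilon},$$

and put $E=\alpha ns\beta^2$. The likelihood ratio test has vanishing risk. However, no efficient algorithm approximates $L(\mathbf X)$ within a factor $e^{E/8}$ with probability at least $2/3$ under both the null and the alternative.

*Proof.* See §7.9. ∎

## 6 Implication for Principal Component Detection

Suppose that $|S|=s$, and write $\kappa=\beta^*/s$, so that $\beta^*$ is the size of the spike. For a symmetric prior as in Corollary 5.1, Theorem 4.6 and Proposition 4.7 place the computational threshold at

$$\beta^*=\frac{s}{\Gamma\sqrt n},$$

up to a factor $d^\epsilon$. This holds for every polynomial sample size with $n/\log d\to\infty$.

For unstructured supports with $s\le\sqrt d$, the threshold is the familiar $s/\sqrt n$. It remains $s/\sqrt n$ when the support is known to be a perfect matching, a Hamilton cycle or a triangle factor. Knowing these constraints therefore gives an efficient test no polynomial improvement.

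## 7 Proof of Theoretical Results

### 7.1 Proof of Proposition 3.2

Take a $k$-BPC instance with $N_0=N\lceil\log q\rceil$ rows and $K=\lfloor\rho N_0\rfloor$. Then $K=o(\sqrt{N_0})$ and $k=o(\sqrt{kq})$. Keep the first $N$ rows.

For an urn with $N_0$ balls of two colors, $N$ draws with and without replacement are within $4N/N_0$ in total variation (Diaconis and Freedman, 1980). Changing the success probability from $K/N_0$ to $\rho$ costs at most $N/N_0$. The row marks are therefore within $o(1)$ of independent Bernoulli$(\rho)$ variables.

Finally, replace each entry by a fresh sign with probability $1-\mu$. Under both hypotheses, the result is within $o(1)$ of $\mathsf B(q,C,\delta)$. ∎

### 7.2 Proof of Theorem 4.2

Suppose that an efficient test has advantage bounded away from zero for infinitely many $d$. By averaging, we may assume that the representation is deterministic and that $\Theta=A\Psi(x)$. Let $\omega$ be its width and $G$ its load. Choose $\delta\in(0,1/2)$ with $3\delta(\omega+1)<c$. We reduce from $\mathsf B(q,8\omega,\delta)$.

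**Step 1: Gaussian observations of conjunctions.** Let $\mathcal T$ be the family of nonempty sets of at most $\omega$ columns. Its size $D_0$ is at most $q^{2\omega}$. For a row $z$, define $F(z)=(\prod_{u\in T}z_u)_{T\in\mathcal T}$. From the rows $z_1,\dots,z_N$, compute

$$Y=2^{-1/2}\Big(N^{-1/2}\sum_{i=1}^NF(z_i)+Z_0\Big),\qquad Z_0\sim N(0,I_{D_0}).$$

Condition on $f$. The vectors $F(z_i)$ are independent and have squared norm $D_0$. Their mean $v$ has entries $v_T=\rho\mu^{|T|}\mathbb 1\{T\subseteq f\}$. Their second moment matrix is $(1-\rho)I+\rho\Sigma$, where $\Sigma$ is positive semidefinite with trace $D_0$. This differs from the second moment matrix of $N(v,I)$ by at most $3\rho D_0$ in nuclear norm. Both distributions have third absolute moment $O(D_0^{3/2})$.

For a measurable set $\mathcal E$, let $g(y)=\mathbb P(y+Z_0\in\mathcal E)$. Its $j$th derivative in a unit direction $u$ equals $\mathbb E[\mathbb 1_{\mathcal E}(y+Z_0)\mathrm{He}_j(\langle u,Z_0\rangle)]$, where $\mathrm{He}_j$ is the Hermite polynomial. This is at most $\sqrt{j!}$ in absolute value.

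Replace the vectors $F(z_i)$, one at a time, by independent $N(v,I)$ vectors, and expand $g$ to second order. The first-order terms cancel. Each replacement changes the probability of $\mathcal E$ by $O(\rho D_0/N+D_0^{3/2}/N^{3/2})$. The total change is

$$O(\rho D_0+D_0^{3/2}N^{-1/2})=O(q^{-\omega}).$$

Hence, uniformly in $f$, the law of $Y$ is within $o(1)$ in total variation of $N(\theta(f),I)$, where

$$\theta(f)_T=2^{-1/2}q^{-\delta(1+|T|)}\,\mathbb 1\{T\subseteq f\}. \tag{7.1}$$

The same argument with $\rho=0$ shows that under the null, $Y$ is within $o(1)$ of $N(0,I)$.

**Step 2: Hashing.** For each $i\in[M]$, draw independent uniform $h_i\in[k]$ and $s_i\in\mathbb Z_q$. Define

$$x_i=f(h_i)+s_i,\qquad T_j=\{(h_i,a-s_i):(i,a)\in\tau_j\}\in\mathcal T .$$

The reduction can compute each $T_j$ without knowing $f$. The string $x$ is exactly uniform, and

$$\Psi_j(x)=\mathbb 1\{T_j\subseteq f\}. \tag{7.2}$$

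Fix $T\in\mathcal T$ and let $\Omega_i=\{(i,a):(h_i,a-s_i)\in T\}$. These sets are independent and have at most $\omega$ elements. Each literal $(i,a)$ belongs to $\Omega_i$ with probability $|T|/(kq)\le\omega q^{\delta-2}$.

If $T_j=T$, then $\tau_j\subseteq\bigcup_i\Omega_i$. Apply Lemma 7.1, whose parameter is here at most $(\omega q^\delta)^\omega G$, and take a union bound over $T$. With probability $1-o(1)$,

$$\max_T|\{j:T_j=T\}|\le\omega^\omega q^{\delta(\omega+1)}G. \tag{7.3}$$

**Step 3: Assembling the observation.** Let $B$ be the $D\times D_0$ matrix whose only nonzero entries are $B_{j,T_j}=\sqrt2\,q^{\delta(1+|T_j|)}$. By (7.1) and (7.2), $B\theta(f)=\Psi(x)$. The matrix $B^\top B$ is diagonal, so (7.3) gives

$$\|AB\|^2\le2\omega^\omega q^{3\delta(\omega+1)}\|A\|^2G=o(1).$$

On the event (7.3), output $ABY+Z_1$, where $Z_1\sim N(0,I-ABB^\top A^\top)$. Otherwise, output a standard Gaussian vector.

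Up to $o(1)$ in total variation, the output is $Z$ under the null and $A\Psi(x)+Z$ under the alternative. The reduction has size $q^{O(1)}$, because $q\ge d^c$. The assumed test therefore contradicts Hypothesis 3.1. ∎

### 7.3 Proof of Lemma 4.3

Choose a constant $t$ such that $q^t$ is at least $2rd$ times the total number of boxes. Round every interval inward to endpoints in $q^{-t}\mathbb Z$. This changes the vector with probability at most $1/d$.

A rounded interval is a disjoint union of at most $2qt$ intervals of the form $[aq^{-\ell},(a+1)q^{-\ell})$ with $1\le\ell\le t$. Let $x$ list the first $t$ base-$q$ digits of every $y_i$. Each rounded coordinate is then a sum of indicators of at most $m(2qt)^r$ mutually exclusive terms, each of size at most $rt$. The matrix $A$ that performs these sums satisfies $\|A\|^2\le m(2qt)^r$.

Let $\sigma$ be contained in a term. It involves a set $J$ of at most $r$ original variables. The terms of coordinate $j$ are disjoint subsets of $B_j$, so their contribution to the load at $\sigma$ is at most $\mathbb P(y\in B_j\mid\sigma\subseteq x)^2$. By Jensen's inequality, the total is at most

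$$\mathbb E\Big[\sum_j\mathbb P(y\in B_j\mid y_J)^2\ \Big|\ \sigma\subseteq x\Big]\le\Gamma .$$

The cost is therefore at most $m(2qt)^r\Gamma$. ∎

### 7.4 Proof of Corollary 4.4

With $\Theta$ in place of $\mathbf 1_S$, the data matrix is $U\Theta^\top+Z$, where $U$ is independent of $\Theta$. In the mean model, $U/\beta$ has independent Bernoulli$(\alpha)$ entries. In the covariance model, $U=\sqrt\kappa\,g$ with $g\sim N(0,I_n)$. We first show that $U$ has cost $O(q\gamma)$.

For $1\le K\le n$, take $K$ disjoint groups of $\lfloor n/K\rfloor$ rows, and let $u_K$ indicate one uniform row from each group. This vector is 1-local, with pinned overlap at most $1+2K^2/n$. By Lemma 4.3, it has cost $O(q(1+K^2/n))$.

In the mean model, $U$ has the law of $\beta Pu_K$, where $K\sim\mathrm{Bin}(n,\alpha)$ and $P$ is a uniform permutation matrix. With probability $1-o(1)$, we have $1\le K\le2\alpha n$.

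In the covariance model, take $K=\lceil\sqrt n\rceil$. Then $U$ has the law of $\sqrt{\kappa/K}\,\|g\|\,Ou_K$, where $O$ is a uniform orthogonal matrix. With probability $1-o(1)$, we have $\|g\|^2\le2n$. In both cases the cost is $O(q\gamma)$.

Given two representations on disjoint variables, take the pairwise unions of their terms and the Kronecker product of their matrices. This represents the tensor product of the two vectors. Both the load and the operator norm multiply. Thus $U\Theta^\top$ has cost $O(q\gamma\Lambda)$, which is at most $d^{-c/2}$ for large $d$.

Let $a(\theta)$ be the rejection probability of the test when $\mathbf 1_S$ is replaced by $\theta$. Theorem 4.2 gives $\mathbb E a(\Theta)\le a(0)+o(1)$. Therefore

$$R(\phi)\ge a(0)+\mathbb E\big[(1-a(\Theta))\mathbb 1\{\Theta=\mathbf 1_S\}\big]\ge\mathbb P(\Theta=\mathbf 1_S)-o(1).\qquad∎$$

### 7.5 Proof of Theorem 4.5

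Take $q=\lceil d^{\epsilon/(4r+4)}\rceil$. The assertion about $\Gamma(\pi)$ follows from Lemma 4.3 and Corollary 4.4.

For (1.1), use the representation of §7.3. It has constant width $\omega$ and satisfies $\|A\|^2\le d^{o(1)}q^r$. Put

$$\Lambda=d^{-3\epsilon/4}/\gamma,\qquad\zeta=d^{\epsilon/(4\omega)}.$$

**Step 1: Deleting heavy assignments.** Examine all partial assignments $\sigma$ that are contained in some term, in order of decreasing size. There are polynomially many. Let $E_\sigma$ be the list of terms that contain $\sigma$ and have not yet been deleted. Define

$$G_\sigma=\sum_{\tau\in E_\sigma}p(\tau\mid\sigma)^2 .$$

If $G_\sigma>\Lambda\zeta^{\omega-|\sigma|}$, call $\sigma$ *heavy*, record $E_\sigma$, and delete its terms.

The surviving terms have load at most $\Lambda\zeta^\omega=d^{-\epsilon/2}/\gamma$. Their cost, multiplied by $q\gamma$, is at most $d^{-\epsilon/4+o(1)}$. If $x$ contains no heavy assignment, then it contains no deleted term. Corollary 4.4 therefore gives

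$$R(\phi)\ge\mathbb P(x\text{ contains no heavy assignment})-o(1). \tag{7.26}$$

Larger assignments were examined first. Hence, for heavy $\sigma$ and every $\sigma'\supsetneq\sigma$,

$$\sum_{\tau\in E_\sigma:\,\tau\supseteq\sigma'}p(\tau\mid\sigma')^2\le\Lambda\zeta^{\omega-|\sigma|-1}\le G_\sigma/\zeta. \tag{7.27}$$

**Step 2: Each heavy assignment produces a signal.** Fix a heavy $\sigma$, condition on $\sigma\subseteq x$, and set

$$W_\sigma=\sum_{\tau\in E_\sigma}p(\tau\mid\sigma)\,\mathbb 1\{\tau\subseteq x\}.$$

Its mean is $G_\sigma$. We need a lower tail bound strong enough for a union bound over $\sigma$.

Let $L$ be a constant. Color the variables outside $\sigma$ independently and uniformly with $L$ colors. Let $W^{(\ell)}$ be the part of $W_\sigma$ from terms whose variables outside $\sigma$ all have color $\ell$. Averaging over both $x$ and the coloring gives $\mathbb EW^{(\ell)}\ge L^{-\omega}G_\sigma$.

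Two summands with no common variable outside $\sigma$ are independent. Two summands that disagree on a variable have nonpositive covariance. Any other pair $\tau,\tau'$ has intersection $\sigma'\supsetneq\sigma$, and both summands are nonzero with probability at most $p(\tau\mid\sigma)p(\tau'\mid\sigma')$. Using $p(\tau'\mid\sigma)\le p(\tau'\mid\sigma')$ and (7.27), we obtain

$$\operatorname{Var}W^{(\ell)}\le\sum_{\tau\in E_\sigma}p(\tau\mid\sigma)^2\sum_{\sigma\subsetneq\sigma'\subseteq\tau}\ \sum_{\tau'\in E_\sigma:\,\tau'\supseteq\sigma'}p(\tau'\mid\sigma')^2\le\frac{2^\omega G_\sigma^2}{\zeta}.$$

By Chebyshev's inequality, $\mathbb P(W^{(\ell)}<L^{-\omega}G_\sigma/2)=O(1/\zeta)$. Consequently, there is a coloring for which these $L$ conditional probabilities sum to $O(1/\zeta)$. Given that coloring, the variables $W^{(\ell)}$ are independent, and each is at most $W_\sigma$. Thus

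$$\mathbb P(W_\sigma<L^{-\omega}G_\sigma/2\mid\sigma\subseteq x)=O(\zeta^{-L}).$$

Choose $L$ large enough for the union bound. With probability $1-o(1)$, every heavy $\sigma\subseteq x$ satisfies $W_\sigma\ge L^{-\omega}G_\sigma/2$.

**Step 3: The directions.** For heavy $\sigma$, define $w_\sigma\in\mathbb R^d$ as follows. Its $j$th entry is the largest $p(\tau\mid\sigma)$ among the terms $\tau\in E_\sigma$ of coordinate $j$, or zero if there is none. Then $\|w_\sigma\|^2\le G_\sigma$.

At most one term of coordinate $j$ is contained in $x$, and if one is, then $j\in S$. Hence $\langle w_\sigma,\mathbf 1_S\rangle\ge W_\sigma$.

Let $\mathcal W$ consist of the vectors $w_\sigma/\|w_\sigma\|$. Outside an event of probability $o(1)$, if $x$ contains a heavy assignment then

$$\gamma\,\Gamma_{\mathcal W}(S)\ge\gamma\Lambda/(4L^{2\omega})>d^{-\epsilon}.$$

Together with (7.26), this proves (1.1). ∎

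### 7.6 Proof of Theorem 4.6

Take $q=\lceil d^{\epsilon/(4r+4)}\rceil$ and fix an edge set $H$. All estimates below are uniform in $H$.

**Step 1: Random blocks.** Assign the vertices of $V_\ell$ independently and uniformly to $b_\ell=\lceil\sqrt{|V_\ell|}/\log d\rceil$ blocks. If $b_\ell\ge2$, the expected block size is at least $\max\{2b_\ell,(\log d)^2/2\}$ for large $d$. By Chernoff's inequality, with probability $1-o(1)$ every block of $V_\ell$ has at least $b_\ell$ vertices. This also holds when $b_\ell=1$. Summing over all blocks gives

$$\sum_B|B|^{-1}\le\nu\le r. \tag{7.28}$$

For an edge $e$, let $Q(e)$ be the set of blocks that it meets. Fix a set $Q$ of at most $r$ blocks. The vertices fall in these blocks independently, with probability at most $r\log d/\sqrt{|V_\ell|}$ for a vertex of $V_\ell$.

Apply Lemma 7.1, with one literal per vertex, to count the edges of $H$ inside these blocks. Since $\deg(I)\le\prod_\ell|V_\ell|^{r_\ell-|I\cap V_\ell|}$, its parameter is at most

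$$(r\log d)^r\max_I\frac{\deg_H(I)}{\sqrt{\deg(I)}}=(r\log d)^r\sqrt{\Gamma(H)} .$$

A union bound over $Q$ shows that, with probability $1-o(1)$,

$$c_H:=\max_Q|\{e\in H:Q(e)=Q\}|\le d^{\epsilon/8}\sqrt{\Gamma(H)}. \tag{7.29}$$

Fix a partition that satisfies (7.28) and (7.29).

**Step 2: Rotations.** Order each block $B$ cyclically and rotate it by $\lfloor|B|y_B\rfloor$, where the $y_B$ are independent and uniform on $[0,1)$. Let $H_y$ be the resulting copy of $H$.

Consider an auxiliary vector indexed by pairs $(e,a)$, where $e\in H$ and $a$ specifies a rotation of each block in $Q(e)$. Its $(e,a)$ entry indicates that those rotations occur, which is a box of width $r$. If the variables of a set $J$ of at most $r$ blocks are fixed, the sum of its squared conditional probabilities is

$$\sum_{e\in H}\ \prod_{B\in Q(e)\setminus J}|B|^{-1}\le c_H\,2^r\prod_{B}\big(1+|B|^{-1}\big)=O(c_H),$$

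by (7.28). By Lemma 4.3, the auxiliary vector has cost $O(q^rc_H)$.

We obtain $\mathbf 1_{H_y}$ by adding each entry $(e,a)$ to the coordinate to which $a$ moves $e$. A coordinate $j$ receives entries only from edges with $Q(e)=Q(j)$. For each such edge, at most $r^r$ choices of $a$ move $e$ to $j$. This linear map therefore has squared norm at most $r^rc_H$. By (7.29), $\mathbf 1_{H_y}$ has cost

$$O(q^rc_H^2)=O\big(q^rd^{\epsilon/4}\,\Gamma(H)\big).$$

**Step 3: Restoring the prior.** Draw $H\sim\pi$ and let $S$ be an independent uniform relabeling of $H_y$. Then $S\sim\pi$ and $\Gamma(S)=\Gamma(H)$. Relabeling does not change the cost.

Set $\Theta=\mathbf 1_S$ when $\gamma\Gamma(H)\le d^{-\epsilon}$, and set $\Theta=0$ otherwise. The cost of $\Theta$, multiplied by $q\gamma$, is $O(q^{r+1}d^{-3\epsilon/4})=O(d^{-\epsilon/2})$. Corollary 4.4 completes the proof. ∎

### 7.7 Proof of Proposition 4.7

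Reject when some answer differs from its null mean $p_0$ by more than $2\,\mathrm{tol}(p_0)$. With probability at least $1-2\xi$, every answer is within $2\,\mathrm{tol}(p)$ of its true mean $p$. This holds for a valid oracle by definition and for sample averages by Bernstein's inequality. Note that $\eta=O(\log d)=o(n)$.

It suffices to consider $S$ and $w$ with $\gamma\langle w,\mathbf 1_S\rangle^2\ge d^\epsilon$, and to find a query for which $\mathrm{tol}(p)+\mathrm{tol}(p_0)=o(p-p_0)$.

In the mean model, put $\theta=\beta\langle w,\mathbf 1_S\rangle$. If $\theta\ge\sqrt{2\log n}$, use $b=\sqrt{2\log n}$. Then $p_0\le1/n$, $p\le2\alpha$ and $p-p_0\ge\alpha/4$. Both tolerances are $O(\eta/n+\sqrt{\alpha\eta/n})=o(\alpha)$.

If instead $\theta^2<2\log n$, then $\theta^2<d^\epsilon$, so $n\alpha^2\theta^2\ge d^\epsilon$. Use $b=0$. We have

$$p-p_0=\alpha\big(\Phi(\theta)-\tfrac12\big)\ge\frac{\alpha\min\{\theta,1\}}3\ge\frac13\sqrt{\frac{d^\epsilon}{2n\log n}},$$

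while both tolerances are $O(\sqrt{\eta/n})$.

In the covariance model, $\langle w,X\rangle$ is a centered Gaussian of variance $1+v$, with $v\ge d^\epsilon/\sqrt n$. Use $b=1$. The gap $\Phi(1)-\Phi((1+v)^{-1/2})$ is at least a constant times $\min\{v,1\}$, which dominates $\sqrt{\eta/n}$. ∎

### 7.8 Proof of Theorem 5.2

Theorems 4.5 and 4.6 show that statement 1 implies statement 3. Statement 3 implies statement 2 because every perfect matching has $\Gamma(S)=1$.

To derive statement 1 from statement 2, fix $C$ and $\delta$. Consider the matching problem with $s=q$, $n=N$, $\alpha=\rho$ and $2\Phi(\beta)-1=\mu$. For large $q$ we have $\beta\le2\mu$. Since $n\alpha^2=\mu^2\le1$, it follows that $\gamma\le4d^{-\delta}$. Also, $\alpha n=q^{C/2-\delta}$ grows faster than $\log d$.

Each observation is a $q\times q$ array. Keep its first $k$ rows and rotate them by independent uniform cyclic shifts, using the same shifts for all observations. Then replace every entry by its sign.

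The shifts turn the retained part of the matching into a uniform function $f:[k]\to\mathbb Z_q$. Under both hypotheses, the output is exactly an instance of $\mathsf B(q,C,\delta)$. A distinguisher with nonvanishing advantage would therefore contradict statement 2. ∎

### 7.9 Proof of Corollary 5.3

Under the null, $\mathbb EL=1$, so $\log L\le\log d=o(E)$ with probability $1-o(1)$.

Under the alternative, let $K$ be the number of shifted observations. Keep only the summand of the true matching. In each of its factors, keep only the term of that observation's true mixture component. This gives

$$\log L\ge-s\log s+K\log\alpha+(n-K)\log(1-\alpha)+W,$$

where $W\sim N(Ks\beta^2/2,\,Ks\beta^2)$ given $K$.

We have $K/(\alpha n)\to1$ in probability, and the assumptions give $1/n\le\alpha\le d^{-2\epsilon}$. With probability $1-o(1)$, the first three terms are therefore $O((s+\alpha n)\log d)=o(E)$, and $\log L\ge(1/2-o(1))E$. Hence the likelihood ratio test has vanishing risk.

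Given the stated approximation $\widehat L$, reject when $\log\widehat L>E/4$. This efficient test has risk at most $2/3+o(1)$, which contradicts Theorem 5.2. ∎

### 7.10 Auxiliary Result

**Lemma 7.1.** Let $\Omega_1,\dots,\Omega_M$ be independent random sets. Suppose that $\Omega_i$ consists of at most $b$ literals with first entry $i$, and contains each such literal with probability at most $p_i$. For partial assignments $\tau_1,\dots,\tau_D$ of size at most $\omega$, define

$$W=\sum_j\mathbb 1\Big\{\tau_j\subseteq\bigcup_i\Omega_i\Big\},\qquad G_*=\max_\sigma\sum_{j:\,\tau_j\supseteq\sigma}\ \prod_{(i,a)\in\tau_j\setminus\sigma}p_i .$$

We call $G_*$ the *parameter*. For every integer $L\ge1$,

$$\mathbb EW^L\le\big[(1+b\omega L)^\omega G_*\big]^L .$$

In particular, for fixed $b$ and $\omega$ and any constants $c,C>0$, we have $\mathbb P(W>d^cG_*)\le d^{-C}$ for large $d$.

*Proof.* Let $U\subseteq[M]$ have at most $\omega L$ elements, and condition on $\Omega_U=(\Omega_i)_{i\in U}$. Group the terms by the set $\sigma$ of their literals with first entry in $U$. A group contributes only if $\sigma\subseteq\bigcup_{i\in U}\Omega_i$, which leaves at most $(1+b\omega L)^\omega$ groups. Each has conditional expectation at most $G_*$. Thus

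$$\mathbb E[W\mid\Omega_U]\le(1+b\omega L)^\omega G_* .$$

For $\ell<L$, expand $W^\ell$ into products of $\ell$ indicators. Each product depends only on some $\Omega_U$ with $|U|\le\omega\ell$. Conditioning on that $\Omega_U$ and summing over the products gives

$$\mathbb EW^{\ell+1}\le(1+b\omega L)^\omega G_*\,\mathbb EW^\ell .$$

Induction proves the moment bound. Markov's inequality with a constant $L>C/c$ proves the tail bound. ∎
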